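# Cost of Not Splitting under α-Fairness: Tight Bounds and Growth Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Tan, Xu and Tang bounded the utility that a network loses when every user is confined to one path. Their bound is proportional to the number of links $L$ and stays finite as the number of users $N$ grows. It is vacuous for α-fair utilities with $\alpha>1$, a class that contains the usual model of TCP Reno. This paper determines the worst-case loss for that class, up to factors depending only on $\alpha$, when users share one utility function, path sets are prescribed and capacities are at least one. For $N\ge L\ge2$ the worst-case loss is $\Theta(N^{\alpha-1}L^{\max(1/\alpha,1/2)})$, and we also find its order for $N<L$. Thus the loss can diverge with the number of users, but it is sublinear in the number of links, with a change of regime at $\alpha=2$. The upper bound rests on a rounding theorem that needs no bound on user rates. The matching examples have unit capacities and at most two paths per user. For fixed generic capacities on at least three links, the worst-case loss still diverges, at the exact order $N^{\alpha(\alpha-1)/(\alpha+1)}$.**

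## I. Introduction

Single-path routing is simpler to operate than multipath routing, but it can leave capacity unused. Wang, Tan, Xu and Tang [1] measured this effect by the drop in optimal aggregate utility, which they named the cost of not splitting. They showed that some optimal multipath allocation uses at most $N+L$ paths. Keeping the largest path of each user, a step called vertex projection, then loses at most $\min(L,N)\max_i\rho^i$. Here $\rho^i$ is the most that user $i$ can lose by keeping only its largest path.

This estimate belongs to the Shapley–Folkman family of duality gap bounds [2], [3]. Bi, Tan and Tang [4] and Bi and Tang [5] sharpened it for linear and logarithmic utilities. For logarithmic utility and $N\ge L$, the bound in [5] is $L\ln2$. Networks with many users were also studied by Chen and Baras [6].

Linear and logarithmic utilities are the cases $\alpha=0$ and $\alpha=1$ of the α-fair family [7]. The range $\alpha>1$ includes minimum potential delay fairness [8] and the usual model of TCP Reno [9], both at $\alpha=2$, and it approaches max-min fairness as $\alpha\to\infty$. In this range $\rho^i$ is infinite for every user with two paths, because $U(2t)-U(t)\to\infty$ as $t\to0$. The bound of [1] then gives no information.

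This paper asks how much of that bound can be recovered for $\alpha>1$. Does the loss stay finite as users are added, and is it proportional to $L$? Both answers are negative. For a common utility function, prescribed path sets and capacities at least one, we prove the following.

- The worst-case loss is $\Theta(N^{\alpha-1}L^{\max(1/\alpha,1/2)})$ when $N\ge L\ge2$. For TCP Reno this is $\Theta(N\sqrt L)$. Theorem 1 gives the order for all $N$.
- A guarantee independent of $N$ does hold for the $\alpha$th root of the total disutility, and we determine its exact order.
- For fixed generic capacities and $L\ge3$, the worst-case loss grows as $N^{\alpha(\alpha-1)/(\alpha+1)}$. For TCP Reno this is $N^{2/3}$.

Vertex projection cannot give the sublinear dependence on $L$, since it can lose order $N^{\alpha-1}L$. We use the partial coloring method of Beck [10] and Spencer [11], in the form due to Lovett and Meka [12]. Standard rounding results for unsplittable flows keep the demands fixed, and their overload scales with the largest demand [13], [14], [15]. Under congestion control, rates may differ by orders of magnitude, but they may also be reduced. Our main step is to reduce a rate $r$ by an amount roughly proportional to $r^2$. The capacity freed on each link then offsets the variance of the rounding error on that link.

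Several other ingredients come from earlier work. Partial coloring was applied to routing by Bansal and Nagarajan [15], and its multiplicative use to shrink a support follows Reis and Rothvoss [16]. Our examples adapt the sign matrices behind the classical discrepancy lower bounds [11].

Section II gives the model and the main theorem. Section III proves the upper bound and Section IV the matching lower bound. Section V treats generic capacities. Section VI contains two further examples, and Section VII concludes.

## II. Model and Notations

We use the model of [1]. There are $L$ links with capacities $c=(c_l)$ and $N$ users. The unit of rate is chosen so that $c_l\ge1$ for all $l$. The paths of user $i$ are the columns of a 0/1 matrix $R^i$ with $L$ rows and no zero column, and $R=[R^1\ \cdots\ R^N]$. An allocation $x\ge0$ gives user $i$ a vector $x^i$ of path rates and a total rate $r_i=\|x^i\|_1>0$. It is feasible if $Rx\le c$, and single-path if each $x^i$ has one nonzero entry.

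Let $opt_M$ be the largest aggregate utility of a feasible allocation, and $opt_S$ that of a feasible single-path allocation. The performance gap is $\Delta=opt_M-opt_S$. Unless stated otherwise, every user has the utility

$$U(t)=\frac{t^{1-\alpha}}{1-\alpha},\qquad \alpha>1 .$$

Maximizing utility is the same as minimizing the disutility $J(x)=\sum_i r_i^{1-\alpha}$. Write $J_M$ and $J_S$ for the two minima, and put $\Phi_M=J_M^{1/\alpha}$ and $\Phi_S=J_S^{1/\alpha}$. For $h$ users on one unit link both quantities equal $h$, so $\Phi$ can be read as an effective number of users.

Giving each user rate $1/N$ on one path is feasible, so $\Phi_M\le\Phi_S\le N$. Since $\Delta=(\Phi_S^\alpha-\Phi_M^\alpha)/(\alpha-1)$, the mean value theorem gives

$$\tfrac{\alpha}{\alpha-1}\,\Phi_M^{\alpha-1}(\Phi_S-\Phi_M)\ \le\ \Delta\ \le\ \tfrac{\alpha}{\alpha-1}\,N^{\alpha-1}(\Phi_S-\Phi_M). \tag{1}$$

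Our bounds use the quantities in Table I.

TABLE I
PARAMETERS IN THE BOUNDS

| Notation | Definition |
|---|---|
| $n$ | $\min(N,L)$ |
| $\Lambda$ | $\ln(eL/n)$ |
| $\ell$ | $\min(n,\Lambda)$ |
| $\beta$ | $\min(\alpha,2)$ |
| $\Psi$ | $n^{1/\beta}\ell^{1-1/\beta}$ |

**Theorem 1.** *Let $\alpha>1$, $N\ge1$ and $L\ge2$. Over all networks with $N$ users and $L$ links of capacity at least one,*

$$\sup\,(\Phi_S-\Phi_M)=\Theta(\Psi),\qquad \sup\,\Delta=\Theta(N^{\alpha-1}\Psi),$$

*where the constants depend only on $\alpha$. For $N\ge L$ we have $\Psi=L^{\max(1/\alpha,1/2)}$.*

Theorem 1 is the combination of Theorems 3 and 4 below.

## III. Upper Bound of the Performance Gap

### A. Rounding with elastic rates

The next theorem involves no utility function. It trades additive overload against the increase in $\sum_i1/r_i$.

**Theorem 2.** *There is an absolute constant $C_0\ge1$ such that the following holds with $D=C_0\sqrt{n\Lambda}$. For every allocation $x$ with rates $r_i$ and every $\tau>0$, there is a single-path allocation $y$ with rates $\bar r_i$ such that*

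*(a) $(Ry)_l\le(Rx)_l+\tau D$ for every link $l$;*

*(b) $\min(r_i,\tau)\le\bar r_i\le r_i$ for every $i$, and $\bar r_i\ne r_i$ for at most $n$ users;*

*(c) $\sum_i(1/\bar r_i-1/r_i)\le D/\tau$.*

If $\tau=\max_ir_i$, no rate changes and (a) is a bound of Spencer's type [11]. The theorem also allows $\tau$ to be far below the rates. Its proof uses two known results.

**Lemma 1** ([1, proof of Theorem 4]). *For every allocation $x$ there is an allocation $x'$ with the same user rates, with $Rx'\le Rx$, and with at most $N+L$ positive entries.*

**Lemma 2** ([12]). *Let $1\le m\le L$ and $v_1,\dots,v_L\in\mathbf R^m$, and put $\lambda=8\sqrt{\ln(eL/m)}$. There is a vector $u\in[-1,1]^m$ with at least $m/4$ entries equal to $-1$ and with $|\langle v_l,u\rangle|\le\lambda\|v_l\|_2$ for all $l$.*

*Proof:* By [12, Theorem 4], if $Le^{-\lambda_0^2/16}\le m/16$ and $\delta>0$ is small, then some $u\in[-1,1]^m$ satisfies $|\langle v_l,u\rangle|\le\lambda_0\|v_l\|_2$ for all $l$ and has at least $m/2$ entries of absolute value at least $1-\delta$. Take $\lambda_0=4\sqrt{\ln(16L/m)}$ and $\delta=1/(20m)$. Rounding those entries to $\pm1$ moves $u$ by at most one in Euclidean norm, and $\lambda_0+1\le\lambda$. Finally, replace $u$ by $-u$ if necessary. ■

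*Proof:* (Theorem 2) Let $k_i$ be the number of paths on which user $i$ currently sends, and let $E=\sum_i(k_i-1)$. By Lemma 1 we may start with $E\le L$. At most $n$ users then have $k_i\ge2$, and no other user will be changed. We repeat the following round until $E=0$. Within a round, $r_i$ is the current rate of user $i$, and $\theta_P$ is the fraction of that rate sent on its path $P$.

*Step 1: choose pairs of paths.* Form $\lfloor k_i/2\rfloor$ disjoint pairs from the paths that user $i$ uses. Write each pair as $(P,Q)$ with $\theta_P\le\theta_Q$, and call $\theta_P$ its weight. The total number $m'$ of pairs lies between $E/2$ and $E$, and the weights sum to at most $n/2$.

Keep the $m=\lceil m'/2\rceil$ lightest pairs, so that $E/4\le m\le E$. At least $m$ pairs weigh as much as the heaviest kept pair or more. Hence every kept pair has weight at most

$$w=\min(1,n/m).$$

Call a user active if it owns a kept pair. There are at most $\min(m,n)=mw$ active users. With $\lambda$ as in Lemma 2, set

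$$\kappa=\frac{\lambda}{\tau\sqrt m},\qquad g=\lambda w\sqrt m .$$

*Step 2: reduce the large rates.* Each active user with $r_i>\tau$ scales all its path rates by a common factor, so that its total becomes

$$r_i'=\max\Big(\tau,\ \frac{r_i}{1+\kappa r_i}\Big).$$

For all other users let $r_i'=r_i$. Each reciprocal rate grows by at most $\kappa$, so

$$\sum_i\Big(\frac1{r_i'}-\frac1{r_i}\Big)\le\kappa mw=\frac g\tau. \tag{2}$$

An active user has either $r_i'\le\tau$ or $r_i-r_i'=\kappa r_ir_i'\ge\kappa r_i'^2$. In both cases

$$r_i'^2\le\tau^2+(r_i-r_i')/\kappa. \tag{3}$$

This step lowers the load of link $l$ by

$$F_l=\sum_i(r_i-r_i')\sum_{P\text{ of user }i}\theta_PR_{lP}.$$

*Step 3: shift traffic within the pairs.* For a kept pair $e=(P,Q)$ of user $i$, define $v_{l,e}=r_i'\theta_P(R_{lP}-R_{lQ})$. Apply Lemma 2 to the vectors $v_l=(v_{l,e})_e$. Add $r_i'\theta_Pu_e$ to the rate of $P$ and subtract the same amount from the rate of $Q$. Path rates remain nonnegative, user rates do not change, and at least $m/4$ paths become empty. The load of link $l$ changes by $\langle v_l,u\rangle$.

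Because $\theta_P\le\min(w,\theta_Q)$, the number $\theta_P^2(R_{lP}-R_{lQ})^2$ is at most $w^2$, and it is also at most $w(\theta_PR_{lP}+\theta_QR_{lQ})$. Use the first bound with the first term of (3) and the second bound with the second term. Summing over the disjoint pairs gives

$$\|v_l\|_2^2\le\tau^2w^2m+wF_l/\kappa .$$

The net increase of the load of link $l$ in Steps 2 and 3 is therefore at most

$$\lambda\|v_l\|_2-F_l\le\tau g+\lambda\sqrt{wF_l/\kappa}-F_l\le\tau g+\frac{\lambda^2w}{4\kappa}=\frac54\tau g. \tag{4}$$

*Summing over the rounds.* Each round multiplies $E$ by at most $15/16$, so the process ends. Fix an integer $j$, and consider the rounds with $2^{j-1}n<m\le2^jn$. They have $2^{j-1}n<E\le2^{j+2}n$. As $(16/15)^{33}>8$, there are at most 33 of them. In each one,

$$w\sqrt m=\min(\sqrt m,\,n/\sqrt m)\le2^{(1-|j|)/2}\sqrt n,\qquad \ln(eL/m)\le(|j|+2)\Lambda .$$

It follows that

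$$\frac54\sum_{\text{rounds}}g\ \le\ 330\sqrt{n\Lambda}\ \sum_{j\in\mathbf Z}2^{(1-|j|)/2}\sqrt{|j|+2}.$$

The series converges, and we define $C_0$ so that the right side equals $D$. Now (4) gives (a) and (2) gives (c). Rates change only in Step 2, which never raises a rate and never lowers one to less than $\tau$. This gives (b). ■

The proof is constructive. It solves one linear program and calls the randomized algorithm of [12] $O(\log L)$ times.

### B. From rounding to utility

**Theorem 3.** *For $\alpha>1$, every network with capacities at least one satisfies*

$$\Phi_S-\Phi_M\le2C_0\Psi,\qquad \Delta\le\frac{2C_0\alpha}{\alpha-1}N^{\alpha-1}\Psi .$$

*Proof:* By (1) it suffices to prove the first inequality. If $\Lambda>n$, then $L>n$, so $\Psi=n=N$ and the claim follows from $\Phi_S\le N$. Assume from now on that $\ell=\Lambda$.

Let $x$ be an optimal multipath allocation and let $\epsilon>0$. Apply Theorem 2 with $\tau=\epsilon/D$, and put $d_i=1/\bar r_i-1/r_i$. Then $\sum_id_i\le D^2/\epsilon$. We claim that

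$$J(y)\le J_M+B^\alpha\epsilon^{1-\alpha} \tag{5}$$

for a number $B\le2C_0\Psi$ that does not depend on $\epsilon$.

If $\alpha\le2$, the function $t^{\alpha-1}$ is subadditive and concave. At most $n$ of the $d_i$ are nonzero, so

$$J(y)-J_M\le\sum_id_i^{\alpha-1}\le n^{2-\alpha}(D^2/\epsilon)^{\alpha-1}=n(C_0^2\Lambda)^{\alpha-1}\epsilon^{1-\alpha}.$$

Thus (5) holds with $B=C_0\Psi$.

If $\alpha>2$, we use the fact that $\bar r_i\ge\tau$ whenever $d_i>0$. By the mean value theorem,

$$J(y)-J_M\le(\alpha-1)\tau^{2-\alpha}\sum_id_i\le(\alpha-1)D^\alpha\epsilon^{1-\alpha}.$$

Thus (5) holds with $B=2D=2C_0\Psi$.

Since $c_l+\epsilon\le(1+\epsilon)c_l$, the single-path allocation $y/(1+\epsilon)$ is feasible. Choosing $\epsilon=B/\Phi_M$ gives

$$J_S\le(1+\epsilon)^{\alpha-1}(J_M+B^\alpha\epsilon^{1-\alpha})=(1+\epsilon)^\alpha J_M=(\Phi_M+B)^\alpha .\qquad ■$$

*Remark 1.* The same proof applies to utilities $w_iU$ with $0<w_i\le1$, where now $J(x)=\sum_iw_ir_i^{1-\alpha}$. This covers TCP Reno users with unequal round-trip times.

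Theorem 2 also gives a bound for other utilities, including the logarithm.

**Corollary 1.** *Let the utilities $U^i$ be increasing, concave and differentiable, and let the capacities be at least one. Let $r_i$ be the rates of an optimal multipath allocation, and suppose that each $\pi_i=\sup_{0<t\le r_i}t\,(U^i)'(t)$ is finite. Then*

$$\Delta\le2D\Big(\sum_i\pi_i\Big)^{1/2}\Big(\max_i\pi_ir_i\Big)^{1/2}.$$

*Proof:* Take $y$ and $d_i$ as above. Under $y/(1+\epsilon)$, user $i$ loses at most $\pi_i\ln\big((1+\epsilon)r_i/\bar r_i\big)\le\pi_i(\epsilon+r_id_i)$. Hence $\Delta\le\epsilon\sum_i\pi_i+(D^2/\epsilon)\max_i\pi_ir_i$. Minimize over $\epsilon$. ■

## IV. Networks That Attain the Bound

We first show that users can be added without changing $\Phi_S-\Phi_M$. We then construct networks in which this difference is large.

### A. Adding users that cross every link

**Lemma 3.** *In a network with unit capacities, add $h\ge1$ users whose only path contains every link. Then $\Phi_M$ and $\Phi_S$ both increase by exactly $h$.*

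*Proof:* Let $\Phi$ be either of the two original values. If the new users have total rate $1-z$, their least disutility is $h^\alpha(1-z)^{1-\alpha}$. The original users see capacity $z$ on every link, so their least disutility is $\Phi^\alpha z^{1-\alpha}$. The sum is minimized at $z=\Phi/(h+\Phi)$, where it equals $(h+\Phi)^\alpha$. ■

For instance, take two unit links, one user who may use either link, and $N-1$ users who cross both. Then $\Phi_S=N$ and $\Phi_M=N-1+2^{1/\alpha-1}$. At $\alpha=2$ the gap is $(2-\sqrt2)N-O(1)$. So the gap can diverge on a fixed network in which only one user has a choice.

### B. A family of blocks

The following lemma is a standard embedding of $\ell_2$ into $\ell_1$ by random signs, in the line of [17]. A proof is given in the Appendix.

**Lemma 4.** *There is an absolute integer $\mu\ge1$ such that, for every $b\ge1$, some vectors $a_1,\dots,a_{\mu b}\in\{\pm1\}^b$ satisfy $\frac1{\mu b}\sum_j|\langle a_j,v\rangle|\ge\frac14\|v\|_2$ for all $v\in\mathbf R^b$.*

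**Definition 1.** *The block $\mathcal N(b,k)$ has $bk$ users $(g,i)$, where $1\le g\le k$ and $1\le i\le b$. It has $\mu b2^k$ unit links $(j,s)$, where $1\le j\le\mu b$ and $s\in\{\pm1\}^k$. Each user has two paths, labeled $\sigma=\pm1$. Path $\sigma$ of user $(g,i)$ contains link $(j,s)$ if and only if $\sigma s_ga_{ji}=1$.*

**Lemma 5.** *In $\mathcal N(b,k)$, the largest total rate of a feasible allocation is 2, and it is attained with equal user rates. Every feasible single-path allocation has total rate at most $2/\big(1+\frac1{4\sqrt b}\big)$.*

*Proof:* Let $T$ be the total rate. Let $v_g\in\mathbf R^b$ list, for the users $(g,i)$, the rate on path $+1$ minus the rate on path $-1$. The load of link $(j,s)$ is

$$\frac12\Big(T+\sum_gs_g\langle a_j,v_g\rangle\Big).$$

Adding the constraints of $(j,s)$ and $(j,-s)$ gives $T\le2$. Sending $1/(bk)$ on every path attains this value.

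For each $j$, the most loaded link $(j,s)$ gives $T+\sum_g|\langle a_j,v_g\rangle|\le2$. Averaging over $j$ and using Lemma 4, we obtain

$$2\ge T+\frac14\sum_g\|v_g\|_2\ge T+\frac1{4\sqrt b}\sum_g\|v_g\|_1 .$$

A single-path allocation has $\sum_g\|v_g\|_1=T$, which proves the second claim. ■

### C. The lower bound

**Theorem 4.** *For all $\alpha>1$, $N\ge1$ and $L\ge2$, there is a network with $N$ users, $L$ unit links and at most two paths per user such that*

$$\Phi_S-\Phi_M\ge\frac{1-1/\alpha}{128\mu}\,\Psi,\qquad \Delta\ge\frac{(N/2)^{\alpha-1}}{128\mu}\,\Psi .$$

*Proof:* Put $\gamma=1-1/\alpha$. For a given total rate, equal user rates minimize $J$. By Lemma 5, one block therefore has

$$\Phi_M=2^{-\gamma}bk\ge bk/2,\qquad \Phi_S\ge\Big(1+\frac1{4\sqrt b}\Big)^\gamma\Phi_M .$$

We have $(1+z)^\gamma-1\ge\gamma z/2$ for $0\le z\le1$. Taking $q$ disjoint blocks multiplies $\Phi_M$ and $\Phi_S$ by $q^{1/\alpha}$, and so gives

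$$\Phi_S-\Phi_M\ge\frac\gamma{16}\,q^{1/\alpha}\sqrt b\,k. \tag{6}$$

Suppose first that $n\ge8\mu$. Let $k=\lceil\ell/(8\mu)\rceil$ and $t=\lfloor n/(4\mu k)\rfloor$. Since $\ell\le n$, we have $k\le n/(4\mu)$. Hence $t\ge1$ and $t\ge n/(8\mu k)$. Choose

$$(q,b)=(t,1)\ \text{ if }\alpha\le2,\qquad (q,b)=(1,t)\ \text{ if }\alpha>2 .$$

The blocks have $tk\le N/2$ users in total. As $2^k\le2^{1+\Lambda}\le4L/n$, they have $\mu t2^k\le L$ links. The right side of (6) equals

$$\frac\gamma{16}\,t^{1/\beta}k\ \ge\ \frac\gamma{16}\Big(\frac n{8\mu}\Big)^{1/\beta}k^{1-1/\beta}\ \ge\ \frac{\gamma\Psi}{128\mu}.$$

If $n<8\mu$, then $\Psi\le n<8\mu$. In this case start instead from one user with two disjoint one-link paths. Here $\Phi_S-\Phi_M=1-2^{-\gamma}\ge\gamma/2$, which is again at least $\gamma\Psi/(128\mu)$.

In both cases, add unused unit links until there are $L$ links, and then use Lemma 3 to bring the number of users to $N$. The difference $\Phi_S-\Phi_M$ is unchanged, and now $\Phi_M\ge N/2$. The bound on $\Delta$ follows from (1). ■

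The two choices of $(q,b)$ explain the change of regime. Many small independent conflicts are worst for $\alpha<2$, and one large conflict is worst for $\alpha>2$. At $\alpha=2$, the bound (6) is the same for all block sizes with the same product $qb$.

*Remark 2.* These routing matrices can be realized by acyclic paths in a directed graph with $2L$ links. Put the $L$ unit links in series, and give each a parallel bypass of capacity $L$. The bypasses impose no further constraint, because the total rate is at most $L$. The path sets remain prescribed.

*Remark 3.* For $\alpha\le2$ and $N\ge L\ge7$, the order $N^{\alpha-1}L^{1/\alpha}$ is attained even when users may take every path of the graph. Let $q=\lfloor L/7\rfloor$, and divide a directed line of $3q$ links into consecutive triples. Each triple has one user. Its private source is joined to the tails of the first and third links, and their heads are joined to its private destination. The other $h=N-q$ users travel the whole line, and all $7q$ links have capacity one. If the line users leave capacity $z$, a triple's user obtains $2z$ with splitting and $z$ without. As in Lemma 3, $\Phi_S=h+q^{1/\alpha}$ and $\Phi_M=h+2^{1/\alpha-1}q^{1/\alpha}$.

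## V. Growth of the Gap for Generic Capacities

Lemma 3 uses links of exactly equal capacity, so one might hope that the gap stays bounded once such coincidences are removed. In fact only the exponent changes.

**Definition 2.** *A capacity vector $c$ is **generic** if, for every nonempty set $T$ of links, the restriction $c_T$ lies in no proper subspace of $\mathbf R^T$ spanned by 0/1 vectors.*

All vectors outside a finite union of hyperplanes are generic. The entries of a generic vector are distinct.

**Theorem 5.** *Fix $\alpha>1$ and a generic capacity vector $c$ on $L\ge3$ links. As $N\to\infty$, the largest gap over all routing matrices with $N$ users is*

$$\Theta\big(N^{\alpha(\alpha-1)/(\alpha+1)}\big),$$

*with constants depending on $\alpha$ and $c$. The lower bound is attained with three fixed types of users.*

*Proof:* Throughout, $N$ is large and constants may depend on $\alpha$ and $c$. Set

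$$\tau=N^{-\alpha/(\alpha+1)},\qquad G=N^{\alpha(\alpha-1)/(\alpha+1)}=\tau^{1-\alpha}=N^\alpha\tau^2 .$$

*Upper bound.* Let the columns of $A$ be all nonzero 0/1 vectors in $\mathbf R^L$. An allocation defines a vector $f\ge0$, where $f_P$ is the total rate on paths with column $P$. Its link loads are $Af$. For $\eta>0$, put

$$S=\{P:f_P\ge\eta\},\qquad T=\{l:c_l-(Af)_l\le\eta\}.$$

We claim that there is an $\eta>0$ such that, for every $f\ge0$ with $Af\le c$, the columns in $S$ restricted to $T$ span $\mathbf R^T$. If not, take counterexamples with $\eta\to0$. Along a subsequence, $S$ and $T$ are constant and $f$ converges. The limit is supported in $S$ and saturates every link of $T$. So $c_T$ lies in a proper subspace spanned by 0/1 vectors, a contradiction. Fix such an $\eta$.

By Lemma 1, some optimal allocation $x$ has at most $L$ split users, each using at most $L+1$ paths. Let $f$, $S$ and $T$ be those of $x$. The KKT conditions give prices $p\ge0$, supported in $T$, such that $r_i^{-\alpha}=\sum_lp_lR_{lP}$ for every path $P$ used by user $i$. We modify $x$ in three steps.

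First, each split user with $r_i\le\tau$ moves all its traffic to one of the paths it uses. The resulting vector $f'$ has $\|f'-f\|_1\le2L\tau$. In particular, $f'_P\ge\eta/2$ for $P\in S$.

Second, choose $\xi$ supported in $S$ with $(A\xi)_T=(Af-Af')_T$. There are only finitely many pairs $(S,T)$, so we can take $\|\xi\|_1=O(\tau)$. For each $P\in S$, multiply all rates on paths with column $P$ by $1+\xi_P/f'_P$, and call the result $x'$. Its loads equal those of $x$ on $T$ and differ from them by $O(\tau)<\eta$ elsewhere. Hence $x'$ is feasible.

The rates of $x'$ satisfy $r_i'=(1+O(\tau))r_i$. Since $x'$ uses only paths that $x$ uses,

$$\sum_ir_i^{-\alpha}(r_i'-r_i)=\langle p,\,Rx'-Rx\rangle=0 .$$

The first-order change in $J$ therefore vanishes. Taylor's theorem gives $J(x')-J_M=O(\tau^2)J_M=O(G)$.

Third, each remaining split user keeps only its largest path. There are at most $L$ such users, and each retains a rate of at least $\tau/(2L+2)$. This raises $J$ by $O(\tau^{1-\alpha})=O(G)$. Hence $\Delta=O(G)$.

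*Lower bound.* Number the links so that $c_1>c_2$. Let $0<\delta\le1$ be a constant to be chosen, and put

$$m=\lfloor\delta/\tau\rfloor,\qquad H=N-m,\qquad a=\lceil Hc_2/c_1\rceil .$$

There are $a$ users with the single path $\{1,2\}$ and $H-a$ users with the single path $\{1\}$. The remaining $m$ users are flexible, with paths $\{2\}$ and $\{3\}$.

If the users of the first type have total rate $t$, the least disutility of the first two types is

$$V(t)=a^\alpha t^{1-\alpha}+(H-a)^\alpha(c_1-t)^{1-\alpha}.$$

This convex function is minimized at $c_1a/H\in[c_2,\,c_2+c_1/H]$. So if the flexible users send $z$ on link 2, the best value for the first two types is $V(c_2-z)$.

We have $V''=\Omega(N^\alpha)$ on $(0,c_1)$, and $V''=O(N^\alpha)$ on $[c_2/2,(c_1+c_2)/2]$. Hence there are $\kappa_1,\kappa_2>0$, independent of $\delta$, such that

$$V(c_2-z)-V(c_2)\ge\kappa_1N^\alpha z^2\qquad(0\le z<c_2), \tag{7}$$

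$$V(c_2-z)-V(c_2)\le\kappa_2N^\alpha z^2\qquad(1/N\le z\le c_2/2). \tag{8}$$

Putting every flexible user on link 3 gives disutility $J_0=V(c_2)+m^\alpha c_3^{1-\alpha}$. Suppose instead that $j\ge1$ of them use link 2, with total rate $z$. By (7), the disutility is then at least

$$J_0+j^\alpha z^{1-\alpha}+\kappa_1N^\alpha z^2-\alpha j(m/c_3)^{\alpha-1}.$$

If $z\le j\tau$, then $j^\alpha z^{1-\alpha}\ge jG$. Otherwise $\kappa_1N^\alpha z^2\ge\kappa_1jG$. The subtracted term is at most $\alpha(\delta/c_3)^{\alpha-1}jG$. Fix $\delta$ so that $\alpha(\delta/c_3)^{\alpha-1}\le\min(1,\kappa_1)$. Then $J_S=J_0$.

With splitting, the flexible users can share the rate $c_3+z$ equally. By (8), for $1/N\le z\le c_2/2$,

$$J_0-J_M\ge m^\alpha\big(c_3^{1-\alpha}-(c_3+z)^{1-\alpha}\big)-\kappa_2N^\alpha z^2\ge\kappa_3\tau^{-\alpha}z-\kappa_2N^\alpha z^2$$

for some constant $\kappa_3>0$. The value $z=\kappa_3\tau/(2\kappa_2)$ lies in the allowed range, because $\tau\to0$ and $N\tau\to\infty$. It gives $J_S-J_M\ge\kappa_3^2G/(4\kappa_2)$. ■

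## VI. Examples

### A. The loss of vertex projection

Algorithm 1 of [1] takes a vertex of the optimal multipath solution set, keeps the largest path of each user, and optimizes the rates on those paths. We show that it does not achieve Theorem 3.

Let $N\ge2$ be a power of two, and let $W$ be a Hadamard matrix of order $N$ whose first row is all ones. There are $L=2N$ links $(j,\pm1)$. Path $\sigma=\pm1$ of user $i$ consists of the links $(j,\sigma W_{ji})$ for $1\le j\le N$. Link $(1,+1)$ has capacity 3, link $(1,-1)$ has capacity 1, and every other link has capacity 2.

For each $j$, all traffic crosses exactly one of the two links $(j,\pm1)$, so the total rate is at most 4. It is therefore optimal for each user to send $3/N$ on path $+1$ and $1/N$ on path $-1$. Every optimum has user rates $4/N$ and saturates all links. Since $W$ is invertible, the optimum is unique.

Vertex projection thus puts every user on link $(1,+1)$, which limits the total rate to 3. Its utility loss is at least

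$$\frac{3^{1-\alpha}-4^{1-\alpha}}{\alpha-1}\,N^\alpha=\Theta(N^{\alpha-1}L).$$

By Theorem 3, the true gap is smaller by a factor $\Omega(L^{1-1/\beta})$. For TCP Reno this factor is $\Omega(\sqrt L)$.

### B. Proportional fairness with small rates

For $U^i=\ln$ we have $\pi_i=1$, and Corollary 1 becomes

$$\Delta\le2C_0\sqrt{n\Lambda\,N\max_ir_i}. \tag{9}$$

When $N=\Theta(L)$, the bounds of [1] and [5] are at least of order $L$, while (9) is $O(L\sqrt{\max_ir_i})$.

This dependence on the rates is tight. Take $q$ copies of $\mathcal N(b,1)$, so that $N=qb$ and $L=2\mu N$. By Lemma 5, every optimal multipath rate equals $2/b$, and

$$\Delta\ge N\ln\Big(1+\frac1{4\sqrt b}\Big)=\Omega\big(L\sqrt{\max_ir_i}\big).$$

## VII. Conclusion

For α-fair users with $\alpha>1$, prescribed path sets and capacities at least one, we found the worst-case order of the cost of not splitting for all $N\ge1$ and $L\ge2$. No bound on the utility loss can be independent of $N$, even for generic capacities. The $\alpha$th root of the disutility does admit such a bound, of tight order $L^{\max(1/\alpha,1/2)}$.

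Two questions remain open. We have not determined the sharp constants. We also do not know whether the order $\sqrt L$ is attained for $\alpha>2$ when every user may take every path of a graph with $L$ links.

## Appendix

### Proof of Lemma 4

Choose $M=\mu b$ sign vectors $a_j$ independently and uniformly. Define the seminorm $F(v)=\frac1M\sum_j|\langle a_j,v\rangle|$.

Fix a unit vector $v$ and let $Z=\langle a_1,v\rangle$. Then $\mathbf EZ^2=1$ and $\mathbf EZ^4\le3$, so Hölder's inequality gives $1/\sqrt3\le\mathbf E|Z|\le1$. Also

$$\mathbf Ee^{|Z|}\le2\prod_i\cosh v_i\le2\sqrt e .$$

Bernstein's inequality for variables with a bounded exponential moment now gives an absolute constant $\zeta>0$ with

$$\Pr\big(|F(v)-\mathbf E|Z||>0.1\big)\le2e^{-\zeta M}.$$

The unit sphere of $\mathbf R^b$ has a $0.1$-net with at most $21^b$ points. Choose $\mu$ so that $2\cdot21^be^{-\zeta\mu b}<1$ for all $b\ge1$. Then some choice of the $a_j$ has $0.47\le F\le1.1$ on the whole net.

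Let $F^*$ be the maximum of $F$ on the sphere. The triangle inequality gives $F^*\le1.1+0.1F^*$, so $F^*<1.3$. Every unit vector therefore satisfies $F(v)\ge0.47-0.13>1/4$. ■
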